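# Exact Collision Formulas for Translating Polytopes and Rotating Polygons, and the Limits of Active Corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex polygon translating in the plane, the active corner method of Kheterpal, Tang and Jeannin gives an exact, quantifier-free collision test built from arithmetic and functions of one variable. We construct tests of this kind for convex polytopes translating in any dimension, for simple polygons that translate and rotate in the plane, and for upright prisms that yaw and climb. The motion must have finitely many transitions, as every analytic motion on a compact interval does. We also determine where such tests cease to exist, for analytic motions and formulas made of piecewise analytic functions. Every convex polytope in dimension $d\ge3$ has a rigid motion that requires a function of $d-1$ variables, and $d-1$ variables always suffice. In dimension three, upright prisms are the only convex polytopes with one-variable tests for all yawing motions.

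## I. Introduction

A safety proof for a car, robot or aircraft must account for the whole body of the vehicle at every instant. Suppose that a vehicle $P\subset\mathbb R^d$ occupies the set $M_t(P)$ at time $t\in I$. A point obstacle $q$ is safe exactly when

$$\forall t\in I,\quad q\notin M_t(P). \tag{1}$$

Following Kheterpal, Tang and Jeannin [1], we call (1) the *implicit* formulation. A runtime monitor needs an *explicit* one, that is, an equivalent formula without the quantifier.

The main theorem of [1] supplies such a formula for a convex polygon that translates along finitely many $C^1$ graphs in the plane. The formula compares the obstacle with the paths of two *active corners*, and adds a polygon test at each of the finitely many *transition points* where these corners change. Apart from arithmetic, it evaluates only functions of one variable. Higher dimensions and rotating vehicles are both left open in [1].

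In this paper we extend the theorem in both directions and show how far it can be extended. Each of our three constructions assumes finitely many transitions, in a sense made precise in Section III.

1. For a convex polytope translating in $\mathbb R^d$, the collision test between transitions is a single conjunction. It has one linear inequality per facet and one inequality per *active ridge* (Theorem 1).
2. For a simple polygon that translates and rotates, there is a test whose size is linear in the total number of phases of its sides (Theorem 2).
3. The planar test extends to upright prisms that yaw while climbing or descending (Theorem 3).

These tests are exact, including on the boundary, and use only functions of one variable. Theorem 4 gives matching impossibility results. Consider analytic motions on compact intervals, and formulas built from arithmetic and piecewise analytic functions of at most $k$ variables. The least $k\ge1$ that serves for all motions of a given type is as follows.

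| Motion | Vehicle | Least $k$ |
|---|---|---|
| Translation in $\mathbb R^d$, $d\ge2$ | any convex polytope | $1$ |
| Rigid motion in $\mathbb R^d$, $d\ge2$ | any convex polytope | $d-1$ |
| Translation and yaw in $\mathbb R^3$ | any upright prism | $1$ |
| Translation and yaw in $\mathbb R^3$ | any other convex polytope | $2$ |

The setting of [1] is the case $d=2$ of the first row.

## II. Overview

We first work through a three-dimensional example.

### A. Trajectory

An aircraft is enclosed in an axis-aligned box with half-widths $w_1,w_2,w_3$. Its center makes a climbing quarter turn of radius $R>0$, with climb rate $v>0$:

$$\gamma(t)=(R\sin t,\ R-R\cos t,\ vt),\qquad 0\le t\le\pi/2 .$$

### B. Implicit Formulation

The obstacle $q$ is unsafe when some $t$ satisfies $|q_i-\gamma_i(t)|\le w_i$ for $i=1,2,3$.

### C. Explicit Formulation

All coordinates of $\gamma$ increase, so three faces of the box lead and three trail. Write $x_+=\max(x,0)$. The obstacle is first on the inner side of the three leading faces at the times

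$$t_1=\arcsin\frac{(q_1-w_1)_+}{R},\quad t_2=\arccos\Big(1-\frac{(q_2-w_2)_+}{R}\Big),\quad t_3=\frac{(q_3-w_3)_+}{v}.$$

Six edges separate a leading face from a trailing one. At each of them we ask whether the leading face arrives before the trailing face has passed. The obstacle is unsafe exactly when

$$\bigwedge_i \big(-w_i\le q_i\le\gamma_i(\pi/2)+w_i\big)\ \wedge\ \bigwedge_{i\ne j}\big(\gamma_j(t_i)\le q_j+w_j\big).$$

The first group of inequalities ensures that the $t_i$ are defined.

In a general polytope, many pairs of leading and trailing faces do not meet. We will show that those pairs need no test.

## III. Algorithm

### A. Preliminaries

A *motion* is a family $M_t(p)=\gamma(t)+O(t)p$, with $O(t)\in SO(d)$ and $d\ge2$. It is a *translation* if $O(t)$ is always the identity. For $d=3$, it is *yawing* if $O(t)$ always fixes the vertical vector. It is *analytic* if $I$ is a compact interval and $\gamma,O$ are analytic on a neighborhood of $I$. The *unsafe region* is

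$$S=\bigcup_{t\in I}M_t(P).$$

Polytopes are compact and full-dimensional. An *upright prism* is a set $Q\times[h_1,h_2]$, where $Q$ is a simple polygon and the last coordinate is vertical.

An *explicit formulation of arity $k$* is a finite Boolean combination of inequalities $T(q)\ge0$ that holds exactly on $S$. Each term $T$ is built from real constants and the coordinates of $q$ by addition, multiplication and *auxiliary functions* $\mathbb R^j\to\mathbb R$ with $j\le k$. These functions may be nested, and may depend on the vehicle and the motion. We extend partially defined functions by zero. The *size* of a formula is its number of symbols, where a constant or an auxiliary function counts as one symbol.

A function on $\mathbb R^j$ is *piecewise analytic* if $\mathbb R^j$ is a finite disjoint union of embedded analytic submanifolds, on each of which the function is analytic. A formulation is *regular* if all its auxiliary functions are piecewise analytic. Regular formulations of arity one can express division, $\min$, $\max$ and the indicator $[\cdot]$ of an inequality.

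A lower bound needs some restriction of this sort. If all continuous functions were allowed, Kolmogorov's superposition theorem [14], applied to the distance from $S$ on a large cube, would give every compact $S$ arity one.

### B. Active Ridges

Let $P=\{p:\mathbf n_i\cdot p\le b_i,\ 1\le i\le n\}$, with one inequality per facet, translate along $\gamma$. Put

$$g_i(t)=\mathbf n_i\cdot\gamma(t),\qquad c_i=\mathbf n_i\cdot q-b_i .$$

A *segment* is an interval $I$ with a least element, possibly unbounded, on which $\gamma$ is continuous and every $g_i$ is monotone. Facet $i$ is *leading* if $g_i$ is nondecreasing on $I$, and *trailing* otherwise.

A ridge is a face of dimension $d-2$. It is *active* if it is the intersection of a leading facet $i$ and a trailing facet $j$, and we then denote it by $(i,j)$. Define

$$J_i=\{c: c\le g_i(t)\text{ for some }t\in I\}.$$

This set is a half-line or all of $\mathbb R$. For an active ridge $(i,j)$ and $c\in J_i$, let

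$$\tau_i(c)=\min\{t\in I:g_i(t)\ge c\},\qquad \varphi_{ij}(c)=g_j(\tau_i(c)).$$

The test for one segment is

$$\bigwedge_{i=1}^n (c_i\in J_i)\ \wedge\bigwedge_{(i,j)\text{ active}}\big(c_j\le\varphi_{ij}(c_i)\big). \tag{2}$$

Neither $J_i$ nor $\varphi_{ij}$ depends on the offsets $b_i$. The offsets can therefore stay symbolic as long as the facets and their adjacencies do not change.

### C. Grazing Points and Patches

Now let a simple polygon $Q$ move continuously in the plane during $I=[t_0,t_1]$. For a side with moving endpoints $A(t),B(t)$, set

$$\alpha=\det(B-A,A'),\qquad \beta=\det(B-A,B').$$

These are the normal velocities of the two endpoints, up to a common factor. When $\alpha\beta<0$, one end advances while the other retreats. The normal velocity then vanishes at the *grazing point*

$$G=(1-\lambda^*)A+\lambda^*B,\qquad \lambda^*=\alpha/(\alpha-\beta).$$

A *phase* of the side is an interval $[a,b]$, with $a<b$, such that:

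- On $(a,b)$ the motion is $C^1$, and each of $\alpha,\beta$ has a constant sign in $\{-,0,+\}$.
- If $\alpha\beta<0$, then $\lambda^*$ extends continuously to $[a,b]$.
- Each of $A$, $B$ and, when present, $G$ either has strictly monotone abscissa, or has constant abscissa and monotone ordinate.

The motion is *tame* if, for each side separately, $I$ can be divided into finitely many phases. We write $N$ for the total number of phases over all sides.

A phase has one *patch* $(A,B)$ if $\alpha\beta\ge0$. Otherwise it has two patches, $(A,G)$ and $(G,B)$. The *outline* of a patch $(U,V)$ is a closed curve with four arcs. It runs straight from $U(a)$ to $V(a)$, along $V$ to $V(b)$, straight to $U(b)$, and back along $U$.

Each arc is a vertical line segment or part of a continuous graph $y=f(x)$. For a graph arc that runs from abscissa $x_1$ to abscissa $x_2$, and for $q=(x,y)$, put

$$\chi(q)=\big([x\ge x_2]-[x\ge x_1]\big)\,[y<f(x)].$$

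For a vertical arc put $\chi=0$. For a closed curve $\Gamma$ made of such arcs, let

$$\mathsf{in}(\Gamma,q):\qquad q\text{ lies on an arc of }\Gamma\quad\vee\quad\sum_{\text{arcs}}\chi(q)\ne0 .$$

This formula has arity one, and its size is linear in the number of arcs. The planar test is

$$\mathsf{in}\big(\partial M_{t_0}(Q),q\big)\ \vee\bigvee_{\text{patches}}\mathsf{in}(\text{outline},q). \tag{3}$$

### D. Handling Piecewise Motions

If a motion has finitely many pieces, we take the disjunction of their tests. The pieces need not join continuously, and each may use its own coordinates.

To apply (2) on an interval without a least element, we cut the interval at one point and reverse time on the left part. In particular, (2) applies between consecutive transition points in the setting of [1], since every $g_i$ is monotone there.

### E. Generic Explicit Formulation

**Theorem 1.** *For a convex polytope in $\mathbb R^d$ translating over a segment, $q\in S$ if and only if (2) holds. Every analytic translation of a convex polytope has a regular formulation of arity one.*

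**Theorem 2.** *For a tame planar motion of a simple polygon, $q\in S$ if and only if (3) holds. This formulation has arity one and size $O(N)$. Every analytic planar motion is tame, with phases for which (3) is regular.*

**Theorem 3.** *Let an upright prism undergo a yawing motion whose horizontal part is tame, with $N$ phases, and whose altitude is continuous and monotone. Then $S$ has a formulation of arity one and size $O(N)$. Every analytic yawing motion of an upright prism has a regular formulation of arity one.*

**Theorem 4.** *Let $P\subset\mathbb R^d$ be a convex polytope, with $d\ge3$. Every analytic motion of $P$ has a regular formulation of arity $d-1$. Moreover:*

*(a) Some analytic motion of $P$ has no regular formulation of arity $d-2$.*

*(b) If $d=3$ and $P$ is not an upright prism, then some analytic yawing motion of $P$ at constant altitude has no regular formulation of arity one.*

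## IV. Proof of Equivalence

This section proves Theorems 1–3.

### A. Proof Preliminaries

We use two standard facts, with proofs for completeness.

**Lemma 1.** *Let $p$ lie outside a convex polytope $P$. Join two facets when they share a ridge. Then the facets whose inequalities $p$ violates induce a connected graph.*

*Proof.* Place the origin in the interior of $P$. The polar polytope has vertices $\mathbf n_i/b_i$, and its edges correspond to the ridges of $P$. The violated facets correspond to the vertices where the linear function $v\mapsto v\cdot p$ exceeds $1$.

From any vertex, an edge path along which this function increases leads to the face where it is maximal. The graph of that face is connected [4, Ch. 3]. Any two vertices with value above $1$ are therefore joined through such vertices. ∎

**Lemma 2.** *If $q\notin\Gamma$, then $\sum\chi(q)$ is the winding number of $\Gamma$ about $q$.*

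*Proof.* Move $q$ to the right by a small $\varepsilon>0$. The winding number and the indicators $[x\ge x_i]$ do not change. On an arc where those two indicators differ we have $y\ne f(x)$, so $[y<f(x)]$ does not change either.

The upward ray from the new point avoids all vertical arcs and all arc endpoints. The sum counts its crossings with $\Gamma$, with sign $+1$ for leftward arcs and $-1$ for rightward arcs. This signed count is the winding number. ∎

### B. Translation Proof

The obstacle satisfies the inequality of facet $i$ at time $t$ exactly when $g_i(t)\ge c_i$.

*Soundness.* Suppose that a collision occurs at time $t$. Then $c_i\in J_i$ for all $i$. For an active ridge $(i,j)$ we have $\tau_i(c_i)\le t$. Since $g_j$ is nonincreasing, $\varphi_{ij}(c_i)\ge g_j(t)\ge c_j$. Thus (2) holds.

*Completeness.* Suppose that (2) holds but $q\notin S$. Let $I^+$ be the set of times at which some leading inequality fails, and let $I^-$ be the corresponding set for trailing inequalities. Both sets are open in $I$, and together they cover $I$.

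Since $c_i\in J_i$, each leading inequality holds from some time onward. Hence $I^+\ne I$. Each trailing inequality holds at the first instant, so $I^-\ne I$. As $I$ is connected, there is a time $t^*\in I^+\cap I^-$.

Apply Lemma 1 to $q-\gamma(t^*)$. A path of violated facets joins a leading facet to a trailing one. Hence both facets of some active ridge $(i,j)$ are violated at time $t^*$. It follows that $\tau_i(c_i)>t^*$ and

$$\varphi_{ij}(c_i)\le g_j(t^*)<c_j ,$$

which contradicts (2).

*Analytic motions.* Each $g_i'$ either vanishes identically or has finitely many zeros in $I$. So $I$ splits into finitely many segments, on which each $g_i$ is constant or strictly monotone. The inverse of a strictly monotone analytic function on a compact interval is analytic away from finitely many points. Hence each $\varphi_{ij}$ is piecewise analytic. This proves Theorem 1. ∎

### C. Rotation Proof

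If $q\in S\setminus M_{t_0}(Q)$, the continuous path $t\mapsto M_t^{-1}(q)$ meets $\partial Q$. Thus $S$ is the union of $M_{t_0}(Q)$ and the sets swept by the sides. By Lemma 2, the first clause of (3) describes $M_{t_0}(Q)$. It remains to show that the clause of a patch $(U,V)$ describes the set swept by the line segment $U(t)V(t)$ during its phase $[a,b]$.

Put $F(\lambda,t)=(1-\lambda)A(t)+\lambda B(t)$. The swept set is $F(\Delta)$, where

$$\Delta=\{(\lambda,t):a\le t\le b,\ \lambda_U(t)\le\lambda\le\lambda_V(t)\}$$

and $(\lambda_U,\lambda_V)$ is $(0,1)$, $(0,\lambda^*)$ or $(\lambda^*,1)$. Both bounds are continuous, and $\lambda_U<\lambda_V$ on $(a,b)$. So $\Delta$ is a closed Jordan region, and $F$ maps its boundary curve to the outline. In the interior of $\Delta$, the map $F$ is $C^1$ and

$$\det DF=(1-\lambda)\alpha+\lambda\beta .$$

Suppose first that $\alpha$ and $\beta$ are not both zero. By the choice of patches, this determinant has one strict sign throughout the interior of $\Delta$. A point $q$ off the outline is then a regular value of $F$. The winding number of the outline about $q$ is the Brouwer degree of $F$ at $q$, which is the sum of $\operatorname{sign}\det DF$ over the preimages of $q$ in $\Delta$ [5, Ch. 1]. All these signs agree, so the winding number is nonzero exactly when $q\in F(\Delta)$. The outline itself lies in $F(\Delta)$. By Lemma 2, the clause is correct.

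Suppose next that $\alpha=\beta=0$. Then $(B-A)'$ is parallel to $B-A$, whose length is constant, so $B-A$ is constant. Also $A'$ is parallel to $B-A$, so the side slides along a fixed line. The outline is a connected subset of this line containing every $A(t)$ and $B(t)$. It therefore equals $F(\Delta)$. Its winding number about any other point is zero, so the clause is again correct.

There are at most $2N$ patches, with four arcs each, and $Q$ has at most $N$ sides. This gives the size bound.

For an analytic motion, first cut $I$ at the isolated zeros of $\alpha$ and $\beta$. On a resulting interval where $\alpha\beta<0$, the meromorphic function $\lambda^*$ takes values in $(0,1)$. It has no pole at either endpoint, so $G$ is analytic on the closed interval. Now cut again at the isolated zeros of the derivatives of the coordinates of $A$, $B$ and $G$. We obtain finitely many phases. Their graph functions are piecewise analytic by the argument of Section IV-B. This proves Theorem 2. ∎

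### D. Prism Proof

Let $\zeta(t)$ be the vertical displacement of $Q\times[h_1,h_2]$, and let $q=(x,y,z)$. The set

$$\{t\in I: h_1\le z-\zeta(t)\le h_2\}$$

is nonempty exactly when $z$ lies in the interval $\zeta(I)+[h_1,h_2]$. By monotonicity it is then an interval $[\tau_-(z),\tau_+(z)]$. A collision occurs exactly when the planar motion covers $(x,y)$ during this interval.

We apply Theorem 2 to the restricted motion. The initial polygon is taken at time $\tau_-(z)$. Each phase $[a,b]$ becomes

$$[a',b']=[\max(a,\tau_-(z)),\ \min(b,\tau_+(z))],$$

and its clauses are guarded by $a'<b'$. If $\tau_-=\tau_+$, only the initial polygon remains, as it should. Otherwise the surviving intervals of each side are phases that cover $[\tau_-,\tau_+]$.

The arcs traced by $A$, $B$ and $G$ stay on the same graphs or vertical lines as before. Only their endpoints change, and these are terms of arity one in $z$. For a straight arc from $U$ to $V$, the slope in $\chi$ is a quotient of such terms. The first factor of $\chi$ vanishes when that arc is vertical. A point $p$ lies on the arc exactly when

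$$\det(p-U,V-U)=0\ \wedge\ (p-U)\cdot(p-V)\le0 .$$

The resulting formula has arity one and size $O(N)$.

For an analytic motion, split $I$ into finitely many intervals on which $\zeta$ is constant or strictly monotone. On each of them, $\tau_\pm$ and all the other auxiliary functions are piecewise analytic. This proves Theorem 3. ∎

## V. Proof of Optimality

We now prove Theorem 4.

For the upper bound we use analytic cell decomposition [6]: every set definable in $\mathbb R_{\mathrm{an},\exp}$ is a finite disjoint union of analytic cells. The set $S$ is definable, being the image of $P\times I$ under an analytic map. A cell is described by comparing each coordinate with at most two definable analytic functions of the preceding coordinates. These functions have at most $d-1$ arguments. Their extensions by zero are piecewise analytic, by cell decomposition of the complements of their domains. So $S$ has a regular formulation of arity $d-1$.

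For the lower bounds, we make a ridge sweep a hypersurface on the boundary of $S$. We then show that every regular formula of arity $d-2$ has constant truth value near some point of that hypersurface.

### A. Proof Preliminaries

Put $m=d-2$, and write points as $(s,y,z)$ with $s\in\mathbb R^m$. Let $\omega=(y_0,z_0,w_1,\dots,w_e)$ be a tuple of $\nu=e+2$ analytic functions of $t$. Define

$$\sigma(s,t)=\big(s,\ y_0(t)+s\cdot Y(w(t)),\ z_0(t)+s\cdot Z(w(t))\big).$$

Here $Y$ and $Z$ are vectors of $m$ rational functions of $W=(W_1,\dots,W_e)$, chosen as follows.

- For part (a), $e=2m$ and $(Y,Z)=W$.
- For part (b), $e=m=1$ and $(Y,Z)=c\,(1-W^2,\,2W)/(1+W^2)$, with a constant $c>0$.

**Lemma 3.** *Let $L\supseteq\mathbb R$ be a field. Let $H=(H_s\,|\,H_y\,|\,H_z)$ be a $k\times d$ matrix over $L$ of rank $k$, where $1\le k\le m$. Then $H_s+H_yY^{\mathsf T}+H_zZ^{\mathsf T}$ has rank $k$ over $L(W)$.*

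*Proof.* In case (b), the functions $1,Y,Z$ are linearly independent over $L$, which is the claim.

In case (a), consider $d\times m$ matrices $\Xi$ over $L$. The condition $\operatorname{rank}H\Xi=k$ defines a nonempty Zariski-open set. So does invertibility of the top $m\times m$ block of $\Xi$. Since $L$ is infinite, some $\Xi$ satisfies both conditions. Multiplying it on the right by the inverse of its top block gives a value of $W$ at which the matrix in the lemma has rank $k$. ∎

**Lemma 4.** *For any prescribed $\omega(0)$ and $\omega'(0)$, there is a tuple $\omega$, analytic on $\mathbb R$, such that the entries of $\omega'',\omega''',\dots$ are algebraically independent over $\mathbb R$.*

*Proof.* Choose the entries of $\omega^{(r)}(0)$, for $r\ge2$, in $[0,1]$ and algebraically independent over $\mathbb Q$. The Taylor series converge everywhere.

Suppose there is a polynomial relation over $\mathbb R$. Its distinct monomials are linearly dependent functions of $t$, so their Wronskian vanishes. This Wronskian is a polynomial with integer coefficients in the entries of $\omega'',\omega''',\dots$. It is a nonzero polynomial by the Wronskian criterion in differential fields [7, Ch. II], because distinct monomials in differential indeterminates are linearly independent over the constants. Evaluating it at $t=0$ gives a contradiction. ∎

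### B. Construction of the Motion

In case (a), choose any ridge of $P$. Take Euclidean coordinates in which it spans $\{y=z=0\}$, with the origin in its relative interior.

In case (b), some edge is neither horizontal nor vertical. Otherwise every facet would be horizontal or vertical, and $P$ would be an upright prism. Put the origin in the relative interior of such an edge. Let $s$ be the vertical coordinate, and choose the horizontal axes so that the edge has direction $(1,c,0)$ with $c>0$. These coordinate changes do not affect arity.

Let $\mathbf n_1,\mathbf n_2$ be the outer normals of the two facets at the chosen ridge. The $(y,z)$-plane is complementary to the span of the ridge. It therefore contains vectors $v$ and $v^+$ with

$$\mathbf n_1\cdot v=1,\qquad \mathbf n_2\cdot v=-1,\qquad \mathbf n_1\cdot v^+=\mathbf n_2\cdot v^+=1 .$$

Take $\omega$ from Lemma 4 with $\omega(0)=0$ and $(0,y_0'(0),z_0'(0))=v$. Define

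$$M_t(p)=(0,y_0(t),z_0(t))+O(t)p .$$

In case (a), the columns of $O(t)$ come from applying Gram–Schmidt to the vectors $\partial\sigma/\partial s_1,\dots,\partial\sigma/\partial s_m$, followed by the unit vectors of the $y$- and $z$-axes. In case (b), $O(t)$ is the rotation about the vertical axis through the angle $2\arctan w(t)$.

In both cases the motion depends analytically on $t$, and $M_0$ is the identity. The map $M_t$ sends the span of the ridge onto $\sigma(\mathbb R^m,t)$.

**Lemma 5.** *For $I=[-\varepsilon,\varepsilon]$ with $\varepsilon>0$ small, $\sigma$ maps a neighborhood of $(0,0)$ into $\partial S$.*

*Proof.* Put $h_i(t,q)=\mathbf n_i\cdot M_t^{-1}(q)$. Then $\partial_th_i(0,0)=-\mathbf n_i\cdot v$. Choose $\varepsilon$ and an open ball $B$ about the origin so that $\partial_th_1<0<\partial_th_2$ on $I\times B$.

For $(s,t)$ near $(0,0)$, the point $p=M_t^{-1}(\sigma(s,t))$ lies in the ridge, so $\sigma(s,t)\in S$. For small $\eta>0$, the point $q=M_t(p+\eta v^+)$ lies in $B$ and has $h_1(t,q)=h_2(t,q)=\eta$. Thus $h_1(\cdot,q)>0$ up to time $t$, and $h_2(\cdot,q)>0$ from time $t$ onward. Hence $q\notin S$. Letting $\eta\to0$ proves the claim. ∎

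### C. Thin Algebras

Let $\Omega\subseteq\mathbb R^d$ and $D\subseteq\mathbb R^{m+1}$ be nonempty connected open sets with $\sigma(D)\subseteq\Omega$. Let $K$ be an $\mathbb R$-algebra of analytic functions on $\Omega$ that contains the coordinates and is closed under partial derivatives. For $F\in K$, write $\bar F=F\circ\sigma$.

We work in the fraction field of the ring of analytic functions on $D$. Let $L$ be the subfield generated by all $\bar F$, and put $E=L(w)$. On $D$, write $X_j=\partial/\partial s_j$. These derivations act along the moving ridge at a fixed time. The chain rule gives

$$X_j\bar F=\overline{F_{s_j}}+Y_j(w)\overline{F_y}+Z_j(w)\overline{F_z},\qquad \partial_t\bar F=\overline{F_y}\,\dot y+\overline{F_z}\,\dot z, \tag{4}$$

where

$$\dot y=y_0'+\sum_i\big(s\cdot\partial_iY(w)\big)w_i',\qquad \dot z=z_0'+\sum_i\big(s\cdot\partial_iZ(w)\big)w_i'. \tag{5}$$

In particular, $E$ is closed under every $X_j$.

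We call $K$ *thin* if the field $E$ is generated over $\mathbb R$ by finitely many elements and their iterated $X$-derivatives. The polynomial algebra is thin. By the identity theorem, thinness is preserved when we *shrink* $\Omega$ and $D$ to smaller nonempty connected open sets with $\sigma(D)\subseteq\Omega$.

**Lemma 6.** *If $K$ is thin, then the entries of $w,\omega',\omega'',\dots$ are algebraically independent over $L$.*

*Proof.* Put $E_0=E$ and $E_r=E(\omega',\dots,\omega^{(r)})$. By (4) and (5), $\partial_tE_r\subseteq E_{r+1}$.

*Step 1: the field $C=\{f\in E:X_jf=0\text{ for all }j\}$ has finite transcendence degree $\delta$ over $\mathbb R$.* This is a classical property of finitely generated differential fields [7]. Here is a proof using Johnson's module of differentials [8].

The Kähler differentials of $E/\mathbb R$ form a left module over the ring of differential operators $E[X_1,\dots,X_m]$, by the rule

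$$X_j(f\,dg)=(X_jf)\,dg+f\,d(X_jg).$$

This ring is left Noetherian, and thinness makes the module finitely generated. If $c_1,c_2,\ldots\in C$ were algebraically independent, their differentials would be linearly independent over $E$ and killed by every $X_j$. The spaces $\sum_{i\le r}E\,dc_i$ would then form a strictly increasing chain of submodules, which is impossible.

*Step 2: a lower bound on transcendence degree.* Suppose that some functions of $t$ alone are linearly dependent over $E$. Take a shortest relation, scale one coefficient to $1$, and apply each $X_j$. Minimality shows that all the coefficients lie in $C$. Applying this to monomials, we see that functions of $t$ that are algebraically independent over $C$ remain so over $E$. Lemma 4 now gives

$$\operatorname{trdeg}(E_r/E)\ge\nu(r-1)-\delta . \tag{6}$$

*Step 3: for $r\ge1$, there is no relation*

$$\ell\cdot\omega^{(r)}\in E_{r-1}\quad\text{with}\quad 0\ne\ell\in E_{r-1}^{\,\nu}. \tag{7}$$

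Differentiating (7) repeatedly in $t$ would give $\ell\cdot\omega^{(j)}\in E_{j-1}$ for all $j\ge r$. Then $\operatorname{trdeg}(E_j/E)\le(\nu-1)j+O(1)$, which contradicts (6) for large $j$.

*Step 4: independence.* Suppose that $w$ is algebraically dependent over $L$. Take a nonzero polynomial $\Pi$ of least total degree with $\Pi(w)=0$. After clearing denominators, its coefficients have the form $\bar F$. Minimality gives $\nabla\Pi(w)\ne0$. Differentiation in $t$ yields

$$\nabla\Pi(w)\cdot w'+\eta_1\dot y+\eta_2\dot z=0,\qquad \eta_1,\eta_2\in E .$$

By (5), the vector $(\dot y,\dot z,w')$ is the image of $\omega'$ under an invertible matrix over $E$. We obtain a relation (7) with $r=1$, a contradiction.

Now suppose that $\omega^{(r)}$ is algebraically dependent over $E_{r-1}$ for some $r\ge1$. A relation $\Pi(\omega^{(r)})=0$ of least total degree has $\nabla\Pi(\omega^{(r)})\ne0$. Differentiation gives $\nabla\Pi(\omega^{(r)})\cdot\omega^{(r+1)}\in E_r$, again contradicting Step 3. ∎

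**Lemma 7.** *If $K$ is thin, $F\in K$ and $\bar F=0$, then $F=0$ on $\Omega$.*

*Proof.* By (4), $\overline{F_y}\,\dot y+\overline{F_z}\,\dot z=0$. By Lemma 6, the coefficients of $y_0'$ and $z_0'$ in this identity vanish. That is, $\overline{F_y}=\overline{F_z}=0$. The first identity in (4) then gives $\overline{F_{s_j}}=0$ for all $j$.

By induction, every partial derivative of $F$ vanishes on $\sigma(D)$. Since $F$ is analytic and $\Omega$ is connected, $F=0$. ∎

### D. Adding an Auxiliary Function

**Lemma 8.** *Let $K$ be thin, let $u\in K^k$ with $k\le m$, and let $\phi:\mathbb R^k\to\mathbb R$ be piecewise analytic. After shrinking, some thin algebra contains both $K$ and $\phi(u)$.*

*Proof.* We first treat any function $\phi$ that is analytic on a neighborhood of $u(\Omega)$.

Let $\rho$ be the largest rank of the Jacobian of $u$ on $\Omega$. If $\rho=0$, then $\phi(u)$ is constant and we are done. Otherwise, some $\rho\times\rho$ minor is a nonzero element of $K$. By Lemma 7 it is nonzero at a point of $\sigma(D)$. Shrink around that point. By the analytic constant rank theorem, all components of $u$ are analytic functions of $\rho$ of them. After rewriting $\phi$, we may assume that the Jacobian has rank $k$ everywhere.

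Let $K'$ be generated by $K$ and all $(\partial^\mu\phi)(u)$, where $\mu$ ranges over multi-indices. This algebra is closed under partial derivatives. By Lemma 6, $w$ is algebraically independent over $L$. So (4) and Lemma 3 show that the matrix $(X_j\bar u_i)$ has rank $k$ over $E$. The equations

$$X_j\big((\partial^\mu\phi)(\bar u)\big)=\sum_{i=1}^k(\partial_i\partial^\mu\phi)(\bar u)\,X_j\bar u_i,\qquad 1\le j\le m,$$

can therefore be solved for the $(\partial_i\partial^\mu\phi)(\bar u)$, with coefficients in $E$. By induction on $|\mu|$, every $(\partial^\mu\phi)(\bar u)$ lies in the field generated by $E$, $\phi(\bar u)$ and the iterated $X$-derivatives of $\phi(\bar u)$. Thus $K'$ is thin.

Now let $\phi$ be piecewise analytic. The preimages of its pieces under $\bar u$ are finitely many locally closed sets that cover $D$. A locally closed set with empty interior is nowhere dense, so one of these preimages has nonempty interior. Shrink so that $\bar u(D)$ lies in a single piece $\Lambda$.

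Near a point of $\bar u(D)$, the submanifold $\Lambda$ is the common zero set of analytic functions $\psi_1,\dots,\psi_l$, where possibly $l=0$. On $\Lambda$ near that point, $\phi$ agrees with an analytic function $\psi_0$ of $k$ variables. Shrink so that $u(\Omega)$ lies in this neighborhood. Use the analytic case to adjoin $\psi_0(u),\dots,\psi_l(u)$ one at a time.

For $i\ge1$, the function $\psi_i(u)$ vanishes on $\sigma(D)$. By Lemma 7 it vanishes on $\Omega$. Hence $u(\Omega)\subseteq\Lambda$, and $\phi(u)=\psi_0(u)$ belongs to the new thin algebra. ∎

### E. End of the Proof

Suppose that the motion of Section V-B has a regular formulation of arity $m$. Start with the polynomial algebra on $\Omega=\mathbb R^d$. By Lemma 5 we can choose $D$ with $\sigma(D)\subseteq\partial S$.

Apply Lemma 8 to each occurrence of an auxiliary function, from the innermost outward. After finitely many shrinkings, all terms of the formula belong to one thin algebra.

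Consider the product of those terms that are not identically zero on $\Omega$. It is a nonzero element of the algebra. By Lemma 7 it is nonzero at some point $p\in\sigma(D)$. Every term then has constant sign near $p$, so the formula has constant truth value near $p$. This contradicts $p\in\partial S$ and proves both parts of Theorem 4. ∎

## VI. Applications

### A. Planar Translation

Let a convex $n$-gon translate along a $C^1$ graph $y=f(x)$ over a compact interval. Suppose that the tangent is parallel to a side at only $T$ points.

Here $\alpha=\beta$, so there are no grazing points. Each of the $T$ points ends a phase of at most two sides, which gives $N\le n+2T$. Every arc traced by a corner is a translate of part of the graph of $f$.

Formula (3) therefore has size $O(n+T)$ and needs no inverse of $f$. By comparison, writing out the polygon tests of [1] takes $n$ inequalities per transition point. Formula (3) also never orders the transition points of different sides, a step that [1] reports can be intractable for symbolic inputs.

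### B. Cars with Variable Steering

Let a car occupy $[-\ell_r,\ell_f]\times[-w,w]$ in its own frame, with $\ell_r,\ell_f,w>0$ and the origin at the middle of the rear axle. Let this point follow an analytic path at unit speed over a compact interval, with the car tangent to the path. Assume that the curvature $\kappa$ satisfies $|\kappa|w<1$.

In the car's frame, the point $(\xi,\eta)$ has velocity $(1-\kappa\eta,\ \kappa\xi)$. The bumpers therefore have no grazing points. When $\kappa\ne0$, each flank grazes at $\xi=0$, at the end of the rear axle.

On an interval that is a phase of all four sides, (3) thus has at most six patches. Their curved boundaries are the paths of the four corners and of the two axle ends. If the car is modeled as an upright box whose altitude also varies analytically, Theorem 3 gives an exact three-dimensional test.

## VII. Related Work

The closest work is the active corner method [1], from which we take the problem and the idea of following active features between transitions. Kheterpal and Jeannin [2] describe work toward certifying the planar method in PVS. Abhishek, Sood and Jeannin [3] formally verify sufficient safety conditions for swerving cars with extended bodies.

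Several ingredients of Theorems 1–3 are classical. Pairing leading with trailing facets is a nonlinear form of Fourier–Motzkin elimination. The reduction of a sweep to the sweeps of boundary faces, and the ruled surfaces traced by edges, appear in Weld and Leu [9]. Grazing points are standard in solid modeling; see Adsul, Machchhar and Sohoni [10]. Laroche [11] builds implicit representations of swept volumes for membership queries. Guibas, Ramshaw and Stolfi [12] use winding numbers to describe planar Minkowski sums. Our contribution in these theorems is the exact quantifier-free formulas, with their arity and size bounds.

For semialgebraic motions, Tarski's theorem [13] gives a formulation with polynomials alone. The motions in Theorem 4(a) and (b) are therefore necessarily transcendental.

Theorem 4 is related to Hilbert's thirteenth problem. Ostrowski [15] gave analytic functions that are not superpositions of one-variable analytic functions and algebraic functions. Stepanova [16] constructed differentially algebraic functions of infinite analytic complexity, and Beloshapka [17] studies superpositions for solutions of linear systems of partial differential equations. Those results concern expressions for a function. A collision formula may describe its boundary by an implicit equation, so Theorem 4 must exclude such equations as well.

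Randriambololona [18] shows that some subanalytic sets cannot be defined from restricted analytic functions of few variables, even with quantifiers. Our unsafe regions do have such definitions, since (1) uses only functions of time. The obstruction in Theorem 4 arises from removing that one quantifier.

## VIII. Conclusion and Future Work

With finitely many transitions, exact one-variable collision tests exist for convex polytopes translating in every dimension, for polygons in planar rigid motion, and for yawing upright prisms. For analytic rigid motions of a convex polytope in dimension $d\ge3$, regular formulations need arity exactly $d-1$ in the worst case.

We have not implemented the constructions. They take transition times and one-variable inverse functions as given, and these need not have elementary closed forms. The lower bound uses specially chosen analytic motions. It would be useful to know whether it already holds for a motion given by elementary functions, and to obtain machine-checked proofs of (2) and (3).
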